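# Equilibrium Transfer With a Fixed Threshold: Convergence and Exploitability in Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—Equilibrium transfer speeds up multiagent reinforcement learning (MARL) by keeping a previously computed equilibrium at each state until some agent can gain more than a threshold $\tau$ by deviating. Its known convergence guarantee requires $\tau$ to vanish, although the method is run with $\tau$ fixed. This paper studies what a fixed threshold guarantees in two-agent zero-sum Markov games with discount rate $\gamma$. 1) The critical discount rate is $1/3$. Below it, learning converges almost surely under the standard learning-rate conditions. For every $\gamma>1/3$, there is a three-state game in which learning with $\varepsilon$-greedy exploration, averaging learning rates, and pure initial strategies cycles forever with positive probability. 2) With uniform exploration and averaging learning rates, the worst-case long-run exploitability of the stored policy is $\Theta(\tau/(1-\gamma)^{3/2})$ as $\gamma\to1$. The upper bound improves the order $\tau/(1-\gamma)^2$ given by approximate dynamic programming. The lower bound is attained with positive probability, using only errors that the transfer rule itself generates.**

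***Index Terms*—Convergence, equilibrium transfer, exploitability, lower bound, multiagent reinforcement learning (MARL).**

## I. Introduction

Equilibrium-based multiagent reinforcement learning (MARL) solves a one-shot game at every visit to a state and uses the solution to update the agents' value functions [2], [3]. To reduce this cost, Hu, Gao, and An [1] introduced equilibrium transfer. A state keeps its last equilibrium for as long as the *transfer loss*, the largest gain from a unilateral deviation, is at most a threshold $\tau$.

However, their analysis and their experiments concern different regimes. They prove, under certain assumptions, that the update operator is a contraction up to an error $2\gamma\tau$, and they obtain convergence by letting $\tau$ tend to zero. Their experiments keep $\tau$ fixed. In those experiments learning converges, and transfer even removes oscillations. This suggests that the theory might extend to a fixed threshold, at least in zero-sum games, where learning without transfer converges [4]. The hoped-for conclusion is that the stored policy eventually stops changing. Its exploitability would then be at most $2\tau/(1-\gamma)$.

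The first contribution of this paper is to locate the discount rate at which this extension fails. It holds for $\gamma<1/3$ and fails for every $\gamma>1/3$. The counterexample has three states and two actions per agent. It uses zero initial values, pure initial strategies, on-policy $\varepsilon$-greedy sampling, and the learning rate $1/n(s,\vec a)$ of the grid-world and wall-game experiments in [1]. Cycling has positive probability, which tends to one if the learning rate starts sufficiently small.

The second contribution is a bound on the harm caused by cycling. Treating the transfer loss as an arbitrary error gives exploitability $O(\tau/(1-\gamma)^2)$ [5], [6], and this order is optimal for approximate value iteration [7]. We show that, under uniform exploration and averaging learning rates, the long-run exploitability is at most $6\tau/(1-\gamma)^{3/2}$.

The last contribution is a matching example for $\gamma$ close to one. One cycling state makes a chain of other states recompute at staggered times. The effects of these recomputations reach the end of the chain together and cause an agent to adopt a very costly action. Thus the exponent $3/2$ is exact in this setting.

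Section II describes the model. Sections III and IV treat convergence and exploitability, respectively. Section V reviews related work, and Section VI concludes. All proofs are in the Appendix.

## II. Equilibrium Transfer in Zero-Sum Markov Games

### A. Preliminaries

*Definition 1 (Zero-Sum Markov Game):* A zero-sum Markov game has a finite set $S$ of nonterminal states. At each state, each of two agents has a finite action set. A pair $e=(s,\vec a)$ of a state and a joint action gives reward $r(e)$ to agent 1 and $-r(e)$ to agent 2. It leads to $s'\in S$ with probability $P(s'\mid e)$ and ends the episode with the remaining probability. Rewards are discounted at rate $\gamma\in(0,1)$.

All values are those of agent 1, and the terminal value is zero. We write $(PV)(e)=\sum_{s'}P(s'\mid e)V(s')$ and use the maximum norm. The minimax value of a matrix $M$ is $\operatorname{val}M$. It satisfies $|\operatorname{val}M-\operatorname{val}M'|\le\|M-M'\|$.

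*Definition 2 (Transfer Loss):* The transfer loss of a mixed profile $p=(p^1,p^2)$ in a matrix game $M$ is
$$\ell(M,p)=\max\Big\{\max_kM(k,p^2)-M(p),\;M(p)-\min_lM(p^1,l)\Big\}.$$

This is the Nash transfer loss [1, Eq. (3)], on which the theory of [1] is based. The minimax-Q experiments there use a different loss, which we do not study. The function $\ell$ is 2-Lipschitz in $M$, and
$$|M(p)-\operatorname{val}M|\le\ell(M,p).\tag{1}$$

*Definition 3 (Exploitability):* Let $V^{\pi^1,\pi^2}$ be the discounted value of a joint policy. The exploitability of a stationary policy $p=(p^1,p^2)$ is
$$\operatorname{Gap}(p)=\max_{s\in S}\Big[\max_{\pi^1}V^{\pi^1,p^2}(s)-\min_{\pi^2}V^{p^1,\pi^2}(s)\Big].$$

*Lemma 1:* Let $Q$ be a table of action values and let $V(s)=Q(s,p(s))$. If $\ell(Q(s),p(s))\le\ell_0$ for all $s$ and $\|r+\gamma PV-Q\|\le R$, then
$$\operatorname{Gap}(p)\le\frac{2(\ell_0+R)}{1-\gamma}.$$

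### B. The Learning Algorithm

Algorithm 1 is the zero-sum case of [1, Algorithm 2], with a fixed threshold $\tau>0$.

> **Algorithm 1: Equilibrium Transfer With a Fixed Threshold**
>
> Set $Q_0=0$ and store a pure profile at each state. At step $t=0,1,\ldots$, in state $s_t$:
>
> 1. If the stored profile has loss greater than $\tau$ in $Q_t(s_t)$, *recompute*: replace it by an exact equilibrium of $Q_t(s_t)$.
> 2. Let $p_t$ be the stored policy and let $V_t(s)=Q_t(s,p_t(s))$.
> 3. Draw $\vec a_t$ uniformly with probability $\varepsilon$, and from $p_t(s_t)$ otherwise. Put $e_t=(s_t,\vec a_t)$ and observe the successor $s_t'$.
> 4. Set $Q_{t+1}(e_t)=(1-\alpha_t)Q_t(e_t)+\alpha_t\big(r(e_t)+\gamma V_t(s_t')\big)$. Leave the other entries unchanged.
> 5. Move to $s_t'$, or start a new episode if $s_t'$ is terminal.

In [1], the initial profile is the solver's answer to the all-zero game. Our examples assume that this answer is a fixed pure profile. By renaming actions, we may then choose it at each state. The solver is otherwise arbitrary.

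*Assumption 1:* The rate $\alpha_t\in[0,1]$ is chosen before $s_t'$ is observed. Almost surely, every pair $e$ satisfies $\sum_{t:e_t=e}\alpha_t=\infty$ and $\sum_{t:e_t=e}\alpha_t^2<\infty$.

*Assumption 2:* Episodes start at a uniformly random state and end almost surely under uniform play, and $\varepsilon>0$. The learning rates are the *averaging rates* $\alpha_t=1/N_{t+1}(e_t)$, where
$$N_t(e)=n_0+\#\{i<t:e_i=e\}$$
and $n_0\ge0$ is an integer.

Assumption 2 implies Assumption 1, and $n_0=0$ gives the rate $1/n(s,\vec a)$. Under either assumption, $\|Q_t\|\le\|r\|/(1-\gamma)$. Between two checks of a state, only one of its entries is updated, and the size of that update tends to zero. Hence, almost surely,
$$\ell(Q_t(s),p_t(s))\le\tau+o(1)\quad\text{for all }s.\tag{2}$$

We say that a run *settles* if it makes finitely many recomputations.

## III. Convergence Under a Fixed Threshold

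This section first shows that learning settles when the discount rate is small. It then constructs a game showing that the range of discount rates is sharp.

### A. Small Discount Rates

*Theorem 1:* Under Assumption 1, the following statements hold almost surely.

1) $Q_t$ converges if and only if the run settles. In that case, the final policy has exploitability at most $2\tau/(1-\gamma)$.
2) If $\gamma<1/3$, the run settles.

The constant has a simple origin. If the entries of a table oscillate by $w$, its minimax value oscillates by at most $w$. The payoff of an old equilibrium can drift a further $w$ in either direction. Transfer can therefore triple an oscillation before it is discounted.

### B. The Ring Game

Fix $\gamma>1/3$ and choose $g\in(1/3,\gamma)$. Let $\rho=1-g$, and let $\eta>0$ be small. The ring game has states $j\in\mathbb Z_3$ and the transitions in Table I. All remaining probability ends the episode.

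**TABLE I. The Ring Game at State $j$**

| Joint action | Table entry | Reward | Transitions |
|---|---|---|---|
| $\mathsf H=(1,1)$ | $a$ | $\rho$ | to $j$ with probability $(1-\eta)g/\gamma$; to $j-1$ with probability $\eta g/\gamma$ |
| $(1,2)$ | $b$ | $0$ | to $j+1$ with probability $g/\gamma$ |
| $(2,1)$ | $d$ | $0$ | as for $\mathsf H$ |
| $\mathsf L=(2,2)$ | $c$ | $-\rho$ | as for $\mathsf H$ |

States $0,1,2$ initially store $\mathsf H,\mathsf H,\mathsf L$. The threshold is
$$\tau=1+g-\frac{1+g}{2}K\eta,\qquad K=\frac{2g}{1-g}.\tag{3}$$
Any other positive threshold is obtained by scaling the rewards.

The game has value zero at every state, so its equilibrium table is $Q^*=r$. In that table, row 1 and column 2 are strictly dominant. Nevertheless, learning may never store this profile.

*Theorem 2:* Let $\gamma\in(1/3,1)$, $\tau>0$, and $\varepsilon\in(0,1]$. There is a zero-sum Markov game with three nonterminal states and two actions per agent that has the following property under Assumption 2. For every $n_0\ge0$, with positive probability, Algorithm 1 recomputes at every state infinitely often and $Q_t$ does not converge. This probability tends to one as $n_0\to\infty$.

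To see the mechanism, suppose that state $j$ has long stored $\mathsf H$ and state $j+1$ has long stored $\mathsf L$. The table at $j$ is then close to
$$\begin{pmatrix}a&b\\ d&c\end{pmatrix}=\begin{pmatrix}1&-g\\ g&2g-1\end{pmatrix}.$$
The loss of $\mathsf H$ is close to the threshold. The profile $\mathsf L$ is a strict equilibrium of this table exactly when $g>1/3$, so a recomputation replaces one wrong profile by the opposite one. The transition of order $\eta$ makes the states switch in turn and prevents them from all agreeing.

## IV. Exploitability Under a Fixed Threshold

This section measures how poor the stored policy can be when learning does not settle. Throughout, Assumption 2 holds and exploration is uniform, that is, $\varepsilon=1$.

### A. Upper Bound

We use logarithmic time. Write $Q(u)=Q_{\lfloor e^u\rfloor}$ and $V(u)=V_{\lfloor e^u\rfloor}$ for $u\ge0$, and extend both by zero to $u<0$. For a bounded function $f$, define
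$$(Ff)(u)=\int_0^\infty e^{-v}f(u-v)\,dv.$$
Then $(Ff)'=f-Ff$ almost everywhere, and $f\to0$ implies $Ff\to0$.

*Lemma 2:* Under Assumption 2 with $\varepsilon=1$, almost surely,
$$Q(u)=r+\gamma P(FV)(u)+O(e^{-u/4}).$$

Although $Q$ may oscillate by order $\tau/(1-\gamma)$, the averaging in Lemma 2 limits the speed of the oscillation. This speed is the residual that appears in Lemma 1.

*Theorem 3:* In every zero-sum Markov game, under Assumption 2 with $\varepsilon=1$, almost surely,
$$\limsup_{t\to\infty}\operatorname{Gap}(p_t)\le\frac{2\tau}{1-\gamma}+\frac{4\gamma\tau}{(1-\gamma)^{3/2}}.$$

### B. The Chain Game

Let $1-\gamma\le10^{-6}$ and normalize $\tau=3$. For this construction, set
$$m=\Big\lfloor\frac1{50(1-\gamma)}\Big\rfloor\ge2\cdot10^4,\qquad g=\gamma^2,\qquad\eta=\frac1{4m}.$$
Let $\bar x$ be the periodic solution of
$$\bar x'=g\sigma-(1-g)\bar x,\qquad\sigma\in\{-1,1\},\tag{4}$$
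where $\sigma$ changes sign whenever $\sigma\bar x$ reaches $8m$. Since $1-g\le1/(25m)$, this solution moves between $-8m$ and $8m$ with speed between $1/2$ and $3/2$. Choose its phase so that it rises through zero at time zero.

The game has three parts. Unspecified probability ends the episode.

*1) Clock:* State $s_c$ has two actions per agent. The joint actions $\mathsf H=(1,1)$, $(2,1)$, and $\mathsf L=(2,2)$ have rewards $1$, $0$, and $-1$. Each returns to $s_c$ with probability $\gamma$. The joint action $(1,2)$ has reward zero and returns with probability $\gamma(1-\eta)$. Initially $\mathsf H$ is stored.

*2) Relays:* At states $k=1,\ldots,m$, only agent 1 has a choice, between *off* and *on*. Both actions lead to $k+1$ with probability $1-1/m$, where $m+1$ is terminal. Action *off* has reward zero. Action *on* also leads to $s_c$ with probability $\gamma/m$, and has reward
$$r_k=3-\bar x(-k)/m\in[3,4.5].$$

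*3) Trap:* At state $s_0$, only agent 2 has a choice. Action *leave* has reward zero and leads to relay 1. Action *stay* has reward $\sqrt m/4$ and returns to $s_0$.

*Theorem 4:* Let $0<1-\gamma\le10^{-6}$ and $\tau>0$. There is a zero-sum Markov game with $O(1/(1-\gamma))$ states, at most two actions per agent, and $\|r\|\le\tau/\sqrt{1-\gamma}$ that has the following property under Assumption 2 with $\varepsilon=1$. For every $n_0\ge0$, with positive probability,
$$\limsup_{t\to\infty}\operatorname{Gap}(p_t)\ge\frac{\tau}{110(1-\gamma)^{3/2}}.$$
This probability tends to one as $n_0\to\infty$.

In this game, each recomputation at a relay raises its value by about $\tau$. After $k$ rounds of averaging, the jump is delayed by about $k$ and spread over a period of order $\sqrt k$. The rewards $r_k$ make all the jumps reach the trap together. The estimated cost of leaving then rises at a rate of order $\sum_k\tau/\sqrt k\asymp\tau\sqrt m$. The estimated cost of staying lags behind, so agent 2 chooses to stay and pays order $\tau\sqrt m$ per step.

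### C. Discussion

Under uniform exploration, these failures require two opposed agents.

*Proposition 1:* Suppose that agent 2 has one action at every state. Under Assumption 2 with $\varepsilon=1$, the run settles almost surely for every $\gamma<1$.

The examples do not contradict the vanishing-threshold theorem of [1]. Nor do they remove the computational saving: the proof of Lemma 2 shows that averaging rates allow only $O(\log t)$ recomputations in $t$ steps. Theorem 4 is an asymptotic statement. Its constants are not optimized, and its cycles take place in logarithmic time.

## V. Related Work

Minimax-Q [2] and Nash Q-learning [3] compute an equilibrium at every step. Convergence of minimax-Q follows from [4], and finite-time bounds are given in [14]. The closest work to ours is [1], which supplies the algorithm and the perturbed contraction inequality. We know of no earlier result that decides whether fixed-threshold transfer converges in zero-sum games.

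Between recomputations, transfer evaluates a fixed joint policy. It therefore resembles the policy iteration of Pollatschek and Avi-Itzhak [8], whose sufficient condition for convergence covers $\gamma<1/3$. Theorem 1 is an analogue of that result. Van der Wal [9] showed that their method can cycle, and our clock is in the spirit of his example. Williams and Baird [10] produced cycles in asynchronous policy iteration by choosing the order of updates. In Theorem 2, updates are sampled at random, the transfer condition determines the switching times, and cycling occurs at every discount rate above $1/3$. The proof of Proposition 1 adapts a monotonicity argument of Tsitsiklis [11].

The $(1-\gamma)^{-2}$ error bound is classical [5] and was extended to zero-sum games in [6]. Scherrer and Lesner [7] show that it is tight for approximate value iteration. A chain combined with costly self-loops is the device used in such examples, and our trap borrows it. Those examples prescribe the errors, whereas ours must generate them through the learning rule.

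Square-root residual bounds for averaged nonexpansive iterations were proved by Cominetti, Soto, and Vaisman [12]. Bravo, Cominetti, and Pavez-Signé [13] extended them to inexact and continuous-time iterations. The proof of Theorem 3 uses a discounted, stationary version of their recursive comparison of iterates.

## VI. Conclusion

This paper has examined how far the guarantees of equilibrium transfer extend to a fixed threshold in zero-sum Markov games. Its main findings are as follows.

1) Learning converges almost surely for $\gamma<1/3$ under the standard learning-rate conditions. For every larger discount rate, it can cycle forever in a three-state game.
2) Under uniform exploration and averaging rates, the worst-case long-run exploitability has order $\tau/(1-\gamma)^{3/2}$ as $\gamma\to1$. To guarantee long-run exploitability $\delta$ almost surely in this setting, the threshold must be $O(\delta(1-\gamma)^{3/2})$, and a threshold of that order suffices.

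Two questions remain open. One is the boundary case $\gamma=1/3$. The other is the worst-case exploitability for $\varepsilon<1$, where sampling frequencies depend on the stored policy and Lemma 2 need not hold.

## Appendix

Throughout, $z_t=r+\gamma PV_t$ denotes the table of expected update targets.

### A. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1:* For every state $s$ and row $k$,
$$(r+\gamma PV)(s,k,p^2(s))\le V(s)+\ell_0+R.$$
Thus $V+(\ell_0+R)/(1-\gamma)$ is a supersolution of agent 1's Bellman equation against $p^2$, and it bounds $\max_{\pi^1}V^{\pi^1,p^2}$ from above. Symmetrically, $V-(\ell_0+R)/(1-\gamma)$ bounds $\min_{\pi^2}V^{p^1,\pi^2}$ from below. ∎

*Proof of Theorem 1:* We use a standard fact [5, Ch. 4]. Let $\xi_t$ be a bounded martingale difference sequence, and let predictable rates in $[0,1]$ satisfy $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Then the recursion $M_{t+1}=(1-\alpha_t)M_t+\alpha_t\xi_t$ tends to zero almost surely.

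Consequently, up to $o(1)$, $Q_t(e)$ is a weighted average of past values of $z_i(e)$, in which every finite initial segment has vanishing weight. Write $\operatorname{osc}=\limsup-\liminf$ and $w=\max_e\operatorname{osc}Q_t(e)$. Then
$$w\le\gamma\max_s\operatorname{osc}V_t(s).\tag{5}$$

If $s$ is recomputed finitely often, then $\operatorname{osc}V_t(s)\le w$. Otherwise, let $t'\le t$ be its latest recomputation time, so that $t'\to\infty$. We have
$$V_t(s)=\operatorname{val}Q_{t'}(s)+(Q_t-Q_{t'})(s,p_t(s)).$$
The first term has oscillation at most $w$, and the second has absolute value at most $w+o(1)$. Hence $\operatorname{osc}V_t(s)\le3w$. By (5), $w=0$ if the run settles or if $\gamma<1/3$.

Conversely, a state's table must move by more than $\tau/2$ between two recomputations there. Thus convergence implies settling. In a settled run, the limits satisfy $Q=r+\gamma PV$, and every loss is at most $\tau$. Lemma 1 with $R=0$ gives the exploitability bound. ∎

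### B. Proof of Theorem 2

Use the ring game and the threshold (3). Put
$$\mu=\frac{(1-g/\gamma)\varepsilon}{24},\qquad\omega=\frac{\min\{1-g,\,3g-1\}}3.$$
Constants in $O(\cdot)$ depend only on $g$ and $\mu$. We take $\eta$ sufficiently small in terms of these two numbers.

The loss of $\mathsf H$ is $\max\{0,a-b,d-a\}$. The substitution
$$(a,b,c,d)\mapsto(-c,-b,-a,-d)$$
exchanges $\mathsf H$ and $\mathsf L$. Every claim below therefore has a mirror image, which we use without separate proof.

*Step 1: Controlling the randomness.* Let $n_1\ge n_0$ be large. Condition on the run beginning with a fixed list of one-step episodes that samples each of the 12 pairs $n_1-n_0$ times. This event has positive probability, and it is certain if $n_1=n_0$. During these episodes, all losses are at most $\rho<\tau$. Afterwards, every count $N(e)$ equals $n_1$, and $Q=\lambda r$ for some $\lambda\in[0,1]$. Renumber time so that this moment is $t_0=12n_1$. Then $\sum_eN_t(e)=t$.

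For $t\ge t_0$, define
$$q_t(e)=\frac1{N_t(e)}\Big(n_1\lambda r(e)+\sum_{t_0\le i<t,\ e_i=e}z_i(e)\Big).$$
The process $N_t(e)(Q_t(e)-q_t(e))$ is a martingale with bounded increments. Also, given the history through $e_i$, the next pair equals $e$ with probability at least $2\mu$. Azuma's inequality and a union bound over $t$ show that
$$N_t(e)\ge\mu t,\qquad\|Q_t-q_t\|\le\eta^2\qquad\text{for all }e\text{ and all }t\ge t_0,\tag{6}$$
with conditional probability tending to one as $n_1\to\infty$. It suffices to prove cycling on this event.

From now on, $a,b,c,d$ denote entries of $q_t$. Passing from $q_t$ to $Q_t$ changes losses by at most $2\eta^2$. For $t_0\le t'<t$, the entry $q_t(e)$ is a convex combination of $q_{t'}(e)$ and the intervening targets. The weight on $q_{t'}(e)$ satisfies
$$\frac{\mu t'}t\le\frac{N_{t'}(e)}{N_t(e)}\le\frac{t'}{\mu t}.\tag{7}$$

At state $j$, the targets of $a,d,c$ are $\rho+X$, $X$, and $-\rho+X$, where
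$$X=g(1-\eta)V_t(j)+g\eta V_t(j-1).$$
The target of $b$ is $gV_t(j+1)$. Let $B=1+\eta^2/(1-g)$, so that $\rho+gB+\eta^2=B$. Induction on $t$ gives
$$\|V_t\|\le B,\qquad|b|,|d|\le gB,\qquad a,\,-c\in[-gB,\rho+gB].\tag{8}$$
In particular, $d-a\le2gB$ never triggers a recomputation of $\mathsf H$. Only $a-b$ can do so.

*Step 2: Holding a profile.* We claim that there is an integer $\Lambda$, independent of $\eta$, with the following property. If a state stores $\mathsf H$ at steps $t_1,\ldots,t-1$, where $t_1\ge t_0$ and $t\ge\Lambda t_1$, then at time $t$,
$$\max\{|a-1|,\ |d-g|,\ |c-(2g-1)|\}\le\omega.\tag{9}$$

Let $\Delta(t')$ be the maximum of the left side of (9) over times in $[t',t]$. By (8), $\Delta(t_1)\le3$. Each of the three targets differs from its proposed limit by
$$|X-g|\le g|a-1|+O(\eta).$$
By (7), for every integer $\kappa\ge2$ and every $t'\ge t_1$ with $\kappa t'\le t$,
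$$\Delta(\kappa t')\le\frac3{\mu\kappa}+g\Delta(t')+O(\eta).$$
Choose $\kappa$ with $3/(\mu\kappa(1-g))\le\omega/3$ and $k$ with $3g^k\le\omega/3$. Iterating $k$ times proves the claim with $\Lambda=\kappa^k$.

*Step 3: Every recomputation exchanges $\mathsf H$ and $\mathsf L$.* We prove this by induction, together with the following condition: $a\le\rho$ when $\mathsf H$ is adopted, and $c\ge-\rho$ when $\mathsf L$ is adopted. We regard $t_0$ as the first adoption time, and the condition holds then.

Suppose that $\mathsf H$ is adopted at $t_1$. By (7) and (8),
$$a\le1-g\mu/\Lambda+O(\eta^2)\qquad\text{for }t_1\le t\le\Lambda t_1.\tag{10}$$
Since $-b\le g+O(\eta^2)$, the loss stays below $\tau$ during this period. Hence (9) holds at the next recomputation.

At that recomputation, $a-b>\tau-2\eta^2$, so (8) gives $b\le-g+O(\eta)$. Together with (9), this yields
$$c-b\ge3g-1-\omega-O(\eta),\qquad d-c\ge1-g-2\omega.$$
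Both differences exceed $2\eta^2$. Thus $\mathsf L$ is a strict saddle point of the actual table, and hence its unique equilibrium. Finally, $c\ge2g-1-\omega\ge-\rho$, which continues the induction.

*Step 4: Disagreement blocks a switch.* Suppose that state $j$ adopted $\mathsf H$ at $t_1$ and that state $j-1$ has stored $\mathsf L$ ever since. We show that $j$ cannot be recomputed.

Until time $\Lambda t_1$, this follows from (10). From then on, the mirror image of (9) gives $V_t(j-1)\le-1+\omega+\eta^2$. The target of $a$ at state $j$ is therefore at most
$$\rho+g(1-\eta)a-g\eta(1-\omega)+g\eta^2.$$
This increasing function of $a$ has the fixed point
$$a^*=1-(1-\omega/2)K\eta+O(\eta^2).$$
By (10), $a<a^*$ at time $\Lambda t_1$, so $a\le a^*$ afterwards. The loss is at most
$$1+g-(1-\omega/2)K\eta+O(\eta^2).$$
This is less than $\tau$, because $\omega<1-g$.

*Step 5: Switching never stops.* We maintain the following invariant. Exactly one state $j$ stores the same profile as its predecessor $j-1$, and each other state has disagreed with its predecessor since its own latest adoption time.

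The invariant holds at $t_0$. By Step 4, only $j$ can switch next. By Step 3, the invariant then holds with $j+1$ in place of $j$.

Suppose that this switch never occurs. By symmetry, assume that $j-1,j,j+1$ store $\mathsf H,\mathsf H,\mathsf L$. Let $Q^p$ and $V^p$ be the values of this policy. From (6) and (7),
$$\limsup\|q_t-Q^p\|\le g\big(\limsup\|q_t-Q^p\|+\eta^2\big),$$
so $\limsup\|Q_t-Q^p\|=O(\eta^2)$.

Encode $\mathsf H$ and $\mathsf L$ by $\sigma_i=1$ and $\sigma_i=-1$. The policy's Bellman equation is
$$V^p(i)=\sigma_i+\frac{K\eta}2\big(V^p(i-1)-V^p(i)\big).$$
Since $\|V^p\|\le1$, it gives
$$V^p(j)=1+O(\eta^2),\qquad V^p(j+1)=-1+K\eta+O(\eta^2).$$
The loss at $j$ is therefore eventually at least $1+g-gK\eta-O(\eta^2)>\tau$. Since $j$ is visited infinitely often, this is a contradiction.

Thus the states switch in turn forever. Each table moves by more than $\tau/2$ between its recomputations, so $Q_t$ does not converge. ∎

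### C. Proofs of Lemma 2, Theorem 3, and Proposition 1

*Proof of Lemma 2:* Averaging rates and bounded targets give
$$\sum_{i<t}\|Q_{i+1}-Q_i\|=O(\log t).$$
Each recomputation requires a movement of more than $\tau/2$ at its state. Hence there are $O(\log t)$ recomputations, and $\sum_{i<t}\|V_{i+1}-V_i\|=O(\log t)$.

For $\varepsilon=1$, the observed transitions $(e_i,s_i')$ form a finite irreducible Markov chain. Let $\nu(e)>0$ be the stationary frequency of $e$. By the law of the iterated logarithm for such chains, almost surely,
$$E_t(e,s'):=\#\{i<t:(e_i,s_i')=(e,s')\}-t\nu(e)P(s'\mid e)=O(t^{2/3}).$$
Likewise, $N_t(e)=t\nu(e)+O(t^{2/3})$. Summation by parts gives
$$\sum_{i<t}(E_{i+1}-E_i)(e,s')\,V_i(s')=O(t^{2/3}\log t).$$
Since $N_t(e)Q_t(e)$ is the sum of the targets observed at $e$, we obtain
$$Q_t=r+\gamma P\Big(\frac1t\sum_{i<t}V_i\Big)+O(t^{-1/3}\log t).$$
Finally, $(FV)(u)=t^{-1}\sum_{i<t}V_i+O(1/t)$ for $t=\lfloor e^u\rfloor$. ∎

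*Proof of Theorem 3:* Put $W=FV$, and for $h\ge0$ define
$$D(h)=\limsup_{u\to\infty}\|W(u+h)-W(u)\|.$$
This function is bounded and Lipschitz. By (1), (2), and Lemma 2,
$$\limsup_{u\to\infty}\|V(u+h)-V(u)\|\le\gamma D(h)+2\tau.\tag{11}$$
The definition of $F$ gives the identity
$$W(u+h)-W(u)=\int_0^h\!\!\int_0^\infty e^{-(h-v)-w}\big(V(u+v)-V(u-w)\big)\,dw\,dv.$$
By (11) and the reverse Fatou lemma, $D\le\mathcal KD$, where
$$(\mathcal Kf)(h)=\int_0^h\!\!\int_0^\infty e^{-(h-v)-w}\big(\gamma f(v+w)+2\tau\big)\,dw\,dv.$$
The operator $\mathcal K$ is monotone and is a $\gamma$-contraction on bounded continuous functions. Hence $D$ is at most its fixed point.

Let $\theta=\sqrt{1-\gamma}$, $A=2\tau/(1-\gamma)$, and $D^*(h)=A(1-e^{-\theta h})$. Using $\gamma A+2\tau=A$ and $\gamma=(1-\theta)(1+\theta)$, we find
$$\int_0^\infty e^{-w}\big(\gamma D^*(v+w)+2\tau\big)\,dw=A-A(1-\theta)e^{-\theta v}=D^*(v)+(D^*)'(v).\tag{12}$$
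Since $D^*(0)=0$, it follows that $\mathcal KD^*=D^*$. Thus $D\le D^*$.

Now
$$V(u)-W(u)=\int_0^\infty e^{-w}\big(V(u)-V(u-w)\big)\,dw.$$
Equations (11) and (12), with $v=0$, give $\limsup\|V-W\|\le A\theta$. By Lemma 2,
$$\limsup_{t\to\infty}\|r+\gamma PV_t-Q_t\|\le\frac{2\gamma\tau}{\sqrt{1-\gamma}}.$$
Lemma 1 and (2) complete the proof. ∎

*Proof of Proposition 1:* Let $q=r+\gamma PFV$. For the stored policy $p$, define
$$(P_pq)(e)=\sum_{s'}P(s'\mid e)\,q(s',p(s')),\qquad\delta=r+\gamma P_pq-q.$$
By Lemma 2, $q'=\delta+O(e^{-u/4})$. Between recomputations, therefore,
$$\delta'=\gamma P_p\delta-\delta+O(e^{-u/4}).$$

A late recomputation at $s$ raises $q(s,p(s))$ by at least $\tau-o(1)>0$, so it lowers no entry of $\delta$. Thus $y=\max\{0,\max_e(-\delta(e))\}$ does not increase at late recomputations. Between them it satisfies, almost everywhere,
$$y'\le-(1-\gamma)y+O(e^{-u/4}).$$
Hence $y$ is integrable, and so is the negative part of each entry of $q'$. Since $q$ is bounded, it converges. Then $Q_t$ converges, and Theorem 1 applies. ∎

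### D. Proof of Theorem 4

Use the chain game with $\tau=3$. Its episodes end almost surely under uniform play. Its size and rewards satisfy the stated bounds, and other thresholds follow by scaling.

*Step 1: The clock stores only $\mathsf H$ and $\mathsf L$.* Indexed by its own visits, the clock evolves exactly as it would in the game consisting of $s_c$ alone. We use that game in this step.

As in Appendix B, condition on initial one-step episodes that bring all four counts to $n_1$. They cause no recomputation and leave $Q=\lambda r$ with $\lambda\in[0,1]$. Call this time $t_0=4n_1$, and define
$$q_t=\frac1t\Big(t_0\lambda r+\sum_{t_0\le i<t}z_i\Big).$$
Both $4N_t(e)-t$ and $4N_t(e)Q_t(e)-tq_t(e)$ are martingales with bounded increments that vanish at $t_0$. By Azuma's inequality, $\|Q_t-q_t\|\le0.1$ for all $t\ge t_0$, with conditional probability tending to one as $n_1\to\infty$. We work on this event. It has positive probability for every $n_0$, and taking $n_1=n_0$ makes its probability tend to one as $n_0\to\infty$.

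The table $q_t$ has the form
$$\begin{pmatrix}x_t+\rho_t&(1-\eta)x_t\\ x_t&x_t-\rho_t\end{pmatrix},\qquad x_t=\frac gt\sum_{t_0\le i<t}V_i(s_c),\qquad\rho_t=1-\frac{(1-\lambda)t_0}t.$$
A recomputation of $\mathsf H$ requires $\eta x_t>1.8$. While $\mathsf H$ or $\mathsf L$ is stored, $|V_t(s_c)|\le|x_t|+1.1$, and so
$$|x_{t+1}|\le|x_t|+\frac{1.1}{t+1}.$$
Thus no recomputation occurs before $2t_0$. From then on, $1/2\le\rho_t\le1$.

At a recomputation of $\mathsf H$, the actual entries therefore satisfy
$$c-b\ge\eta x_t-1.2>0,\qquad d-c\ge\rho_t-0.2>0.$$
The solver must return $\mathsf L$. Symmetrically, every recomputation of $\mathsf L$ returns $\mathsf H$.

*Step 2: The clock approaches the periodic solution.* Return to the full game and to logarithmic time. Write $V_s(u)$ for the value at state $s$. Put $x=gFV_{s_c}$, and let $\sigma=\pm1$ encode the clock's profile. Lemma 2 shows that the clock's table is
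$$\begin{pmatrix}x+1&(1-\eta)x\\ x&x-1\end{pmatrix}+o(1).$$
Hence its loss is $\max\{0,1+\sigma\eta x\}+o(1)$, and
$$x'=gV_{s_c}-x=g\sigma-(1-g)x+o(1).$$

By (2), $\sigma x\le8m+o(1)$. It follows that, at late times, $\sigma x$ increases at rate at least $1/2$ between switches. Switches therefore occur infinitely often, each when $\sigma x=8m+o(1)$.

Let $u_1<u_2<\cdots$ be the late times at which $x$ rises through zero. Between switches, $x$ solves (4) up to a vanishing error, and its speed is bounded away from zero. Therefore $x(u_i+\cdot)\to\bar x$ uniformly on bounded intervals.

*Step 3: The relays follow the clock.* By Lemma 2,
$$Q(k,\text{on})-Q(k,\text{off})=r_k+x/m+o(1).$$
The limiting difference $\delta_k=r_k+\bar x/m$ has minimum at most $-3.5$, maximum at least $11$, and absolute value at most $12.5$.

A relay always stores a pure action, because its two entries are unequal at every recomputation. In the limit, it switches on when $\delta_k$ rises through $3$ and switches off when $\delta_k$ falls through $-3$. Both crossings have nonzero speed.

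Put $\zeta_k=V_k-Q(k,\text{off})$. Except at the crossing times, $\zeta_k(u_i+\cdot)$ converges pointwise to a periodic function $\bar\zeta_k$. This function equals $\delta_k$ while the relay is on and zero while it is off. It has three properties:

1) Every jump is upward and has size $3$.
2) Between jumps, its slope has absolute value at most $3/(2m)$.
3) It jumps at time $-k$, by the choice of $r_k$.

*Step 4: The jumps add up.* Let $\beta=\gamma(1-1/m)$. Lemma 2 gives
$$V_k=\beta FV_{k+1}+\zeta_k+o(1),\qquad V_{m+1}=0.$$
Let $G=Q(s_0,\text{leave})=\gamma FV_1+o(1)$. By bounded convergence, $G(u_i)\to\bar G(0)$ and $(FG)(u_i)\to(F\bar G)(0)$, where
$$\bar G=\gamma\sum_{k=1}^m\beta^{k-1}F^k\bar\zeta_k.$$

The kernel of $F^{k+1}$ is the probability density $\phi_k(v)=v^ke^{-v}/k!$. For $k\ge1$, it satisfies
$$\phi_k'=\phi_{k-1}-\phi_k,\qquad\phi_k(0)=0,\qquad\phi_k(k)\ge\frac1{e\sqrt k}.$$
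Integration by parts and the three properties above yield
$$\big((F^k-F^{k+1})\bar\zeta_k\big)(0)=\int_{-\infty}^0\phi_k(-v)\,d\bar\zeta_k(v)\ge3\phi_k(k)-\frac3{2m}\ge\frac1{\sqrt m}-\frac3{2m}.$$
For $1\le k\le m$, we have $1\ge\gamma\beta^{k-1}\ge0.98/e>1/3$. Also,
$$(1-\gamma)|F\bar G|\le12.5\,m(1-\gamma)\le1/4.$$
Summing over $k$ gives
$$\bar G(0)-\gamma(F\bar G)(0)\ge\sqrt m/3-2.\tag{13}$$

*Step 5: The trap stores the costly action.* By (2), $V_{s_0}\le G+3+o(1)$. Lemma 2 then gives
$$Q(s_0,\text{stay})\le\sqrt m/4+\gamma FG+3+o(1).$$
At the times $u_i$, inequality (13) implies
$$Q(s_0,\text{leave})-Q(s_0,\text{stay})\ge\sqrt m/12-5-o(1)>6$$
for all large $i$. By (2), *leave* cannot be stored at these times. Like a relay, the trap stores only pure actions, so it stores *stay*.

Against this policy of agent 2, the value at $s_0$ is $\sqrt m/(4(1-\gamma))$. By leaving, agent 2 can hold every policy of agent 1 to at most $4.5/(1-\gamma)$. Thus, infinitely often,
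$$\operatorname{Gap}(p_t)\ge\frac{\sqrt m/4-4.5}{1-\gamma}\ge\frac{\sqrt m}{5(1-\gamma)}\ge\frac{\tau}{110(1-\gamma)^{3/2}}.$$
The last inequality uses $m\ge1/(51(1-\gamma))$ and $\tau=3$. ∎

## References

[1] Y. Hu, Y. Gao, and B. An, "Accelerating multiagent reinforcement learning by equilibrium transfer," *IEEE Trans. Cybern.*, vol. 45, no. 7, pp. 1289–1302, 2015.

[2] M. L. Littman, "Markov games as a framework for multi-agent reinforcement learning," in *Proc. 11th Int. Conf. Mach. Learn.*, 1994, pp. 157–163.

[3] J. Hu and M. P. Wellman, "Nash Q-learning for general-sum stochastic games," *J. Mach. Learn. Res.*, vol. 4, pp. 1039–1069, 2003.

[4] C. Szepesvári and M. L. Littman, "A unified analysis of value-function-based reinforcement-learning algorithms," *Neural Comput.*, vol. 11, no. 8, pp. 2017–2060, 1999.

[5] D. P. Bertsekas and J. N. Tsitsiklis, *Neuro-Dynamic Programming*. Belmont, MA, USA: Athena Scientific, 1996.

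[6] J. Pérolat, B. Scherrer, B. Piot, and O. Pietquin, "Approximate dynamic programming for two-player zero-sum Markov games," in *Proc. 32nd Int. Conf. Mach. Learn.*, 2015.

[7] B. Scherrer and B. Lesner, "On the use of non-stationary policies for stationary infinite-horizon Markov decision processes," in *Proc. Adv. Neural Inf. Process. Syst.*, vol. 25, 2012.

[8] M. A. Pollatschek and B. Avi-Itzhak, "Algorithms for stochastic games with geometrical interpretation," *Manag. Sci.*, vol. 15, no. 7, pp. 399–415, 1969.

[9] J. van der Wal, "Discounted Markov games: Generalized policy iteration method," *J. Optim. Theory Appl.*, vol. 25, pp. 125–138, 1978.

[10] R. J. Williams and L. C. Baird, "Analysis of some incremental variants of policy iteration: First steps toward understanding actor-critic learning systems," Northeastern Univ., Tech. Rep. NU-CCS-93-11, 1993.

[11] J. N. Tsitsiklis, "On the convergence of optimistic policy iteration," *J. Mach. Learn. Res.*, vol. 3, pp. 59–72, 2002.

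[12] R. Cominetti, J. A. Soto, and J. Vaisman, "On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis," *Israel J. Math.*, vol. 199, pp. 757–772, 2014.

[13] M. Bravo, R. Cominetti, and M. Pavez-Signé, "Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces," *Math. Program.*, vol. 175, pp. 241–262, 2019.

[14] D. Lee, "Finite-time analysis of minimax Q-learning for two-player zero-sum Markov games: Switching system approach," arXiv:2306.05700, 2023.
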